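# Limits of Negative Weights and Memory for Average Consensus in Anonymous Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study average consensus over a fixed, strongly connected directed graph whose nodes are anonymous, broadcast synchronously, and know their degrees and the network size $n$. The nodes run a linear iteration with weights supplied by a deterministic auxiliary algorithm that does not see the initial values. We prove that every such protocol needs $n^{(1/16-o(1))\log_2 n}$ rounds on some $n$-node graph, for infinitely many $n$. The weights may vary with time and have any sign and magnitude, and the nodes may keep any number of variables. The bound extends to differentiable nonlinear updates. For the family of graphs in the proof, we also determine what negative weights gain. With $\Gamma=n^{(1/8+o(1))\log_2 n}$, the best worst-case time over this family is $\Gamma^{1+o(1)}$ for nonnegative weights and $\Gamma^{1/2+o(1)}$ for signed weights.**

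***Index Terms*—Average consensus, anonymous networks, directed graph, lower bounds, matrix scaling, negative weights.**

## I. Introduction and Background

Many estimation, control and optimization methods for networked systems require the nodes to average their initial values. A linear iteration with a primitive doubly stochastic weight matrix does this. Such weights are easy to choose when links are bidirectional. They are harder to find when links are directed and a node can only broadcast one message to all of its listeners.

Domínguez-García and Hadjicostis [1] solved this problem for nodes that know their out-degrees but need not be able to identify senders. They use the iteration

$$x[k+1]=\big(\overline P\Delta[k]+I-\Delta[k]\big)x[k],\tag{1}$$

where $\overline P$ splits each node's value equally among its out-neighbors and $\Delta[k]=\operatorname{diag}(\delta_1[k],\dots,\delta_n[k])$. An auxiliary algorithm, independent of the values, chooses $\delta_v[k]\in(0,1]$ so that the weight matrix tends to a doubly stochastic one. Ratio consensus, or push-sum [2], [3], is likewise a linear iteration steered by an auxiliary one. Its general convergence guarantee is $n^{O(n)}$ rounds.

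The authors of [1] close by proposing negative weights as a route to faster convergence. There are good reasons to expect a large gain. In undirected graphs of known size, signed weights and memory reduce the averaging time to nearly linear [4]. In a known directed graph, a signed combination of successive iterates gives the exact average in $O(n)$ rounds [5]. Even anonymous nodes in an unknown directed graph can find the average in $2n-2$ rounds by a combinatorial method [6].

In this paper, we show that no choice of weights gives a deterministic anonymous linear protocol a polynomial averaging time on all fixed directed graphs. For infinitely many $n$, we construct a family of $n$-node graphs with the following optimal worst-case times, where $\Gamma=n^{(1/8+o(1))\log_2n}$.

| Protocols, with any memory | Optimal time over the family | Attained by |
|---|---|---|
| Linear, nonnegative weights | $\Gamma^{1+o(1)}$ | (1) with a fixed doubly stochastic matrix |
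| Linear with arbitrary weights, or differentiable | $\Gamma^{1/2+o(1)}$ | (1) with real $\delta_v[k]$ |

The main result is the lower bound in the second row. A narrow bottleneck is not enough to prove it, because signed weights can amplify a weak signal of known strength. Our graphs transmit a signal whose strength ranges over a superpolynomial scale and is hidden from the auxiliary algorithm. We show that compensating for it requires a polynomial of superpolynomial degree.

Section II defines the model and collects ancillary results. Section III constructs the graphs. Section IV proves the bounds and compares them with earlier work, and Section V concludes.

## II. Preliminaries

### A. Notation and Graph Theoretic Notions

Communication graphs are simple, strongly connected and free of self-loops. Node $v$ has in-neighbor set $\mathcal N_v^-$, out-degree $\mathcal D_v^+$ and initial value $u_v$. The average of the initial values is $\overline u$, and $\mathbf 1$ is the all-ones vector. Rows of matrices correspond to receivers, so $\overline P(v,i)=1/\mathcal D_i^+$ for $i\in\mathcal N_v^-$, and all other entries of $\overline P$ are zero.

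A family of graphs on one vertex set has a *common quotient* if the vertices can be partitioned into *classes* with the following property. In every graph of the family, each node of class $a$ has out-degree $d_a^+$ and exactly $d_{ab}$ in-neighbors in class $b$, where these numbers do not depend on the graph.

For $d_{ab}>0$, let $M_{ab}$ be the $(a,b)$ block of the adjacency matrix divided by $d_{ab}$. This block is row stochastic, and it may depend on the graph.

### B. Protocols

An *auxiliary algorithm* gives each node a state $\xi_v[k]$ in an arbitrary set. The state $\xi_v[0]$ is a function of $n$ and the degrees of $v$. The state $\xi_v[k+1]$ is a function of $\xi_v[k]$ and the multiset $\{\xi_i[k]:i\in\mathcal N_v^-\}$. These functions are the same at all nodes and are otherwise unrestricted.

A *linear protocol* consists of an auxiliary algorithm and an iteration

$$z_v[k+1]=W_{vv}[k]z_v[k]+\sum_{i\in\mathcal N_v^-}W_{vi}[k]z_i[k].\tag{2}$$

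The real vectors $z_v[k]$ have any finite dimension, which may grow with $k$. The matrix $W_{vv}[k]$ is determined by $\xi_v[k+1]$, and $W_{vi}[k]$ by $\xi_v[k+1]$ and $\xi_i[k]$. The initialization $u_v\mapsto z_v[0]$ and the readout $z_v[k]\mapsto x_v[k]$ are linear maps determined by the node's current auxiliary state. The protocol is *nonnegative* if all these coefficients are nonnegative.

A *smooth protocol* may use differentiable maps for the initialization, update and readout. Its update depends on the in-neighbors only through the multiset of pairs $(\xi_i[k],z_i[k])$. Every linear protocol is smooth.

The *averaging time* $\tau(\mathcal G)$ of a protocol on a graph $\mathcal G$ is the least $T$ such that

$$\|x[k]-\overline u\mathbf 1\|_\infty\le\tfrac14\|u\|_\infty\quad\text{for all }k\ge T\text{ and all }u.\tag{3}$$

It is infinite if there is no such $T$.

*Remark 1:* Linear protocols include Algorithm 0 of [1] driven by Algorithm 1, 2 or 3 of that paper, ratio consensus, and the synchronous surplus algorithm of [7]. The model excludes identifiers, numbered links and private randomness. In particular, it excludes the node ordering used in Algorithm 4 of [1]. □

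### C. Ancillary Results

The first lemma combines the indistinguishability argument for anonymous networks [8], [9] with the linearization argument of [10].

*Lemma 1:* Fix a smooth protocol, a family with a common quotient, a class $a_0$ and a time $T$. Let $J$ be the derivative of $u\mapsto x[T]$ at $u=0$. There are reals $\theta_\omega$, independent of the graph, such that

$$(Ju)|_{a_0}=\sum_{\omega}\theta_\omega\,M_{a_0a_1}M_{a_1a_2}\cdots M_{a_{t-1}a_t}\,u|_{a_t}.\tag{4}$$

The sum is over sequences $\omega=(a_0,\dots,a_t)$ with $0\le t\le T$ and all $d_{a_ia_{i+1}}>0$. For a nonnegative protocol, $\theta_\omega\ge0$. If $\tau(\mathcal G)\le T$, then $\|Ju-\overline u\mathbf 1\|_\infty\le\frac14\|u\|_\infty$ on $\mathcal G$.

*Proof:* By induction, $\xi_v[k]$ depends only on $k$ and the class of $v$. When $u=0$, the same holds for $z_v[k]$. The update is symmetric in the in-neighbors from any one class, so its partial derivatives with respect to their vectors coincide at $u=0$.

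The linearized iteration therefore has the form (2), with coefficients that depend only on time and classes. Expanding it gives (4), with nonnegative coefficients if the protocol is nonnegative. For the last claim, apply (3) to $\epsilon u$, divide by $\epsilon$, and let $\epsilon\to0$. ■

The next lemma records two classical inequalities of Markov and Chebyshev [11].

*Lemma 2:* Let $f$ be a real polynomial of degree at most $T$.

1) On an interval of length $\lambda$, $\max|f'|\le(2T^2/\lambda)\max|f|$.
2) For $t\ge0$, $|f(-t)|\le\cosh(2T\sqrt t)\max_{[0,1]}|f|$.

Part 2 is Chebyshev's bound $\cosh(T\operatorname{arccosh}(1+2t))$ combined with $1+2t\le\cosh(2\sqrt t)$. The last lemma is needed only for the signed upper bound.

*Lemma 3:* Let $0<\gamma\le1$, $0<\kappa\le\frac12$, $0<\epsilon<\frac12$ and $\nu=\pi/(2\pi-6\kappa)$. There is a real polynomial $\varphi$ of degree $O(\gamma^{-\nu}\log(1/\epsilon))$, with $\varphi(0)=1$, such that $\|\varphi(Q)\|_2\le\epsilon$ for every matrix $Q$ whose numerical range lies in

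$$\{z:\ \gamma\le\operatorname{Re}z\le2,\ |\operatorname{Im}z|\le\kappa\operatorname{Re}z\}.$$

*Proof:* On this set, $|\arg(z-\gamma/2)|\le2\kappa$ and $|\arg(4-z)|\le\kappa$. The set therefore lies in the convex lens $E$ bounded by two circular arcs, with vertices $\gamma/2$ and $4$ and half-angle $3\kappa$. The function

$$\Phi(z)=\frac{\zeta^\nu+1}{\zeta^\nu-1},\qquad \zeta=\frac{z-\gamma/2}{z-4},$$

maps the exterior of $E$ conformally onto the exterior of the unit disk and fixes $\infty$. Also, $|\Phi(0)|\ge1+2(\gamma/8)^\nu$.

Let $\Psi_k$ be the $k$th Faber polynomial of $E$, which has degree $k$ and real coefficients. For a convex compact $E$ containing the numerical range of $Q$, we have $\|\Psi_k(Q)\|_2\le2$ [12] and $|\Psi_k-\Phi^k|\le1$ outside $E$ [13]. Hence $\varphi=\Psi_k/\Psi_k(0)$ satisfies $\|\varphi(Q)\|_2\le2/(|\Phi(0)|^k-1)$, and a degree of the stated order suffices. ■

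## III. Directed Graphs That Simulate a Binary Counter

Fix integers $\ell\ge1$ and $h\ge1$, and a power of two $q\ge8h$. We construct a family $\mathcal F(\ell,q,h)$ with one graph for each

$$p=(p_1,\dots,p_\ell)\in\Lambda^\ell,\qquad\Lambda=[h/q,\,1/2]\cap q^{-2\ell}\mathbb Z.$$

Let $s=2\ell\log_2q$, and let $m$ be the least power of two with $m\ge sq$. Define the following matrices, indexed by $\{0,1\}$:

$$R=\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad C=\begin{bmatrix}1-1/q&1/q\\0&1\end{bmatrix},\quad F_\rho=\begin{bmatrix}1-\rho&\rho\\\rho&1-\rho\end{bmatrix}.$$

### A. Mixers

We first realize $F_\rho$ by a network whose degrees reveal nothing about $\rho$. The idea is dilution by binary digits, as used in microfluidics [14].

*Lemma 4:* For each $\rho\in\Lambda\cup\{0\}$, there is a layered multigraph, called a *mixer*, with two input and two output vertices, such that:

1) Layer sizes do not depend on $\rho$. The number of interior vertices is between $2m$ and $2m(s+3)$.
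2) Between consecutive layers, all senders have the same out-degree and all receivers have the same in-degree. These degrees are 1 or 2 and do not depend on $\rho$.
3) If each vertex takes the mean over its incoming edges, the input-output matrix is $F_\rho$.

*Proof:* There are three kinds of stages. First, $\log_2m$ doubling stages make $m$ copies of each input. Next come $s$ stages of width $2m$. In each, two chosen positions both receive their mean, and every other position is copied along a double edge. Finally, $\log_2m$ halving stages average a chosen set of $m$ positions into the first output, and the other positions into the second.

Properties 1 and 2 hold for all choices. By Property 2, the input-output matrix is row stochastic with equal column sums. It thus suffices to make the first output equal to $\rho$ when the inputs are $(0,1)$.

For $\rho=0$, copy every position in the middle stages and choose the $m$ zeros. Otherwise, write

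$$m\rho=a+\sum_{i=1}^s\beta_i2^{i-1-s},\qquad a\in\mathbb Z,\quad\beta_i\in\{0,1\}.$$

Then $s\le a\le m/2\le m-s$. Mark one position that holds 0. In middle stage $i$, average it with a previously unused position that holds $\beta_i$. The marked position ends with the value $m\rho-a$.

At least $m-s$ ones and $m-s-1$ zeros remain unused. Choose the marked position, $a$ unused ones and $m-1-a$ unused zeros. Their mean is $\rho$. ■

### B. Graph Formulation

Let $S=\{0,1\}^{\ell+1}$, and identify $b\in S$ with the integer $\sum_jb_j2^{j-1}$. For a $2\times2$ stochastic matrix $K$, let $K^{\langle j\rangle}$ be the transition matrix on $S$ that applies $K$ to bit $j$ if bits $1,\dots,j-1$ are all ones, and otherwise does nothing.

Take classes $\mathcal B_1,\dots,\mathcal B_{\ell+1}$, $\mathcal C_1,\dots,\mathcal C_\ell$ and $\mathcal Z_1,\dots,\mathcal Z_\ell$, each a copy of $S$. We call $\mathcal B_1$ the *hub*. Connect the classes as follows, where matrix entries count parallel edges.

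| From | To | Adjacency block |
|---|---|---|
| $\mathcal B_j$, $j\le\ell$ | $\mathcal B_{j+1}$ | $R^{\langle j\rangle}$ |
| $\mathcal B_j$, $j\le\ell$ | $\mathcal C_j$ | $qC^{\langle j\rangle}$ |
| $\mathcal B_{\ell+1}$ | $\mathcal Z_\ell$ | $F_1^{\langle\ell+1\rangle}$ |
| $\mathcal Z_{j+1}$, $j<\ell$ | $\mathcal Z_j$ | $I$ |
| $\mathcal Z_1$ | $\mathcal B_1$ | $qI$ |

For each $j\le\ell$ and each pair of strings that differ only in bit $j$, insert a mixer from that pair in $\mathcal C_j$ to the same pair in $\mathcal Z_j$. Its parameter is $p_j$ if bits $1,\dots,j-1$ are all ones, and 0 otherwise. Mixers with equal parameters are wired identically. For each $j$, corresponding interior layers of these mixers together form one class.

To obtain a simple graph, replace each vertex $v$ by $q$ copies $(v,c)$, with $c\in\mathbb Z_q$. Replace $\mu$ parallel edges from $i$ to $v$ by the edges from $(i,c+r)$ to $(v,c)$, for all $c$ and $0\le r<\mu$. This is possible because $\mu\le q$. It preserves the degrees and the action of each block on *copy-constant* vectors, meaning vectors independent of $c$. We identify these with vectors on the multigraph.

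Every directed cycle of classes passes through the hub, and there are $\ell+1$ simple cycles. Cycle $j\le\ell$ passes through $\mathcal C_j$, and cycle $\ell+1$ through $\mathcal B_{\ell+1}$. Let $D\le n$ be the greatest of their lengths. On copy-constant vectors, the product of the blocks $M_{ab}$ around cycle $j$ is

$$A_j=K_j^{\langle j\rangle}R^{\langle j-1\rangle}\cdots R^{\langle1\rangle},\tag{5}$$

where $K_{\ell+1}=F_1$ and, for $j\le\ell$,

$$K_j=F_{p_j}C=\begin{bmatrix}1-\alpha_j&\alpha_j\\\alpha_j-1/q&1-\alpha_j+1/q\end{bmatrix},\qquad\alpha_j=p_j+\frac{1-p_j}{q}.$$

Put $\alpha_{\ell+1}=1$. As a Markov transition on $S$, the matrix $A_j$ acts as follows.

- If bits $1,\dots,j-1$ are all ones, it applies $K_j$ to bit $j$ and clears those lower bits. We call this a *trial at level $j$*.
- Otherwise, it clears the run of ones starting at bit 1, if there is one.

*Lemma 5:* The graphs in $\mathcal F(\ell,q,h)$ are strongly connected, have a common quotient, and have in-degrees and out-degrees at most $q+1$. Their size satisfies

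$$2^\ell q^2\le n=O(2^\ell q^2\ell^3\log^2q).\tag{6}$$

Moreover, an auxiliary algorithm can give every node its class within $D$ rounds.

*Proof:* The column sums of $R$ are $(2,0)$, and those of $qC$ are $(q-1,q+1)$. Hence every node of $\mathcal B_j$, $j\le\ell$, has out-degree $q+1$. All other blocks have constant column sums, and all blocks have constant row sums. With Lemma 4, this gives the common quotient, the degree bound and (6).

Some $A_j$ takes $b$ to $b+1$ modulo $2^{\ell+1}$ with positive probability. So the hub lies in one strong component of the multigraph. Every vertex has incoming and outgoing edges, and deleting the hub leaves no cycle. Thus every vertex reaches the hub and is reached from it. Strong connectivity survives the passage to copies, because each bundle of edges from $\mathcal Z_1$ to the hub becomes a complete bipartite graph.

Only hub nodes have in-degree $q$ and out-degree $q+1$. Every other node can deduce its class from its in-degree and the classes of its in-neighbors. ■

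### C. Counter Analysis

Define $y_0=1$ and $y_j=\alpha_1\cdots\alpha_j$. The following lemma is the key to the lower bound.

*Lemma 6:* Start at $0\in S$ and apply any fixed sequence $A_{j_1},\dots,A_{j_t}$. Let $g$ be the probability that bit $\ell+1$ ends as a one. Then:

1) $g$ is a polynomial in $y_1,\dots,y_\ell$ of total degree at most $t$, and it is divisible by $y_\ell$.
2) $g\le t\,y_\ell$.

*Proof:* For a trajectory, let $L_j$ be the number of trials at level $j$, and let $N_j$ be the number of those that raise bit $j$ from 0 to 1. Bit $j$ starts at 0, and only a trial at level $j$ can raise it. Every trial at level $j+1$ needs bit $j$ to be 1 and clears it. Therefore $L_{j+1}\le N_j$.

The probability of the trajectory has one factor for each trial at a level $j\le\ell$. This factor is affine in $\alpha_j$, and it equals $\alpha_j$ when the bit is raised. Every monomial $\prod_j\alpha_j^{e_j}$ in the expanded product thus has $N_j\le e_j\le L_j$. It follows that

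$$e_{j+1}\le L_{j+1}\le N_j\le e_j.$$

If bit $\ell+1$ ends as a one, then also $e_\ell\ge N_\ell\ge L_{\ell+1}\ge1$. With $e_{\ell+1}=0$, the monomial equals $\prod_{j\le\ell}y_j^{e_j-e_{j+1}}$. It has total degree $e_1\le t$ and is divisible by $y_\ell$. Summing over trajectories proves the first claim.

Each trial at level $j$ raises the bit with conditional probability at most $\alpha_j$. Hence $\mathbb E L_{j+1}\le\mathbb EN_j\le\alpha_j\mathbb EL_j$, and so $g\le\mathbb EL_{\ell+1}\le t\,y_\ell$. ■

*Example 1:* For $\ell=2$, the sequence $A_1,A_2,A_1,A_3$ raises the top bit only along the trajectory $0,1,2,3,4$. Here $g=\alpha_1^2\alpha_2=y_1y_2$. □

## IV. Averaging Time with Signed and Nonnegative Weights

### A. Lower Bound for Arbitrary Weights

*Theorem 1:* For every smooth protocol, and in particular every linear protocol, some $\mathcal G\in\mathcal F(\ell,q,h)$ has

$$\tau(\mathcal G)>\frac14\Big(\frac{q}{4h}\Big)^{\ell/2}.$$

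*Proof:* Let $\eta=(4h/q)^\ell\le\frac12$ and $T=\lfloor\frac14\eta^{-1/2}\rfloor$. Suppose that $\tau(\mathcal G)\le T$ throughout the family.

We first express one response of the protocol as a polynomial. Every node has a top bit $b_{\ell+1}$, which mixer nodes inherit from their pair. Let $\sigma$ be the input that equals $+1$ where this bit is 0 and $-1$ where it is 1. Its average is zero. Let $o$ be a hub node with string 0, and put $f=(J\sigma)_o$.

Cut each sequence $\omega$ in (4) at its returns to the hub. Each complete cycle contributes a matrix $A_j$. Every block other than $F_1^{\langle\ell+1\rangle}$ joins only nodes with equal top bits, and so maps $\sigma$ to $\sigma$. A final incomplete cycle therefore contributes either $\sigma$ or $F_1^{\langle\ell+1\rangle}\sigma=A_{\ell+1}\sigma$. Consequently,

$$f=\Theta-2\sum_\omega\theta_\omega g_\omega,\qquad\Theta=\sum_\omega\theta_\omega=(J\mathbf 1)_o,\tag{7}$$

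where each $g_\omega$ is a probability as in Lemma 6, with $t\le T$.

Thus $f$ is a single polynomial in $y$, valid for the whole family. It has total degree at most $T$ and equals $\Theta$ whenever $y_\ell=0$. By Lemma 1,

$$\Theta\ge\tfrac34,\qquad|f|\le\tfrac14\quad\text{for all }p\in\Lambda^\ell.$$

Next, we extend the bound on $f$ from the grid to the box $[h/q,1/2]^\ell$. Let $H$ be the maximum of $|f|$ for $p$ in this box. The degree of $f$ in each $p_j$ is at most $T$, and the sides have length at least $3/8$. Lemma 2 gives $|\partial f/\partial p_j|\le6T^2H$. Since the grid spacing is $q^{-2\ell}$ and $T^2\le q^\ell/16$,

$$H\le\tfrac14+6\ell T^2q^{-2\ell}H\le\tfrac14+\tfrac14H.$$

So $H\le\frac13$. As $p_j$ ranges over $[h/q,1/2]$, the parameter $\alpha_j$ covers $[2h/q,1/2]$. Hence $|f|\le\frac13$ whenever every $\alpha_j$ lies in the latter interval.

Finally, restrict $f$ to the line

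$$y_j(t)=(1-t)(2h/q)^j+t\,2^{-j},\qquad j=0,\dots,\ell.$$

For $t\in[0,1]$, each ratio $\alpha_j=y_j(t)/y_{j-1}(t)$ is a weighted mean of $2h/q$ and $1/2$. The restriction is therefore a polynomial of degree at most $T$ that is bounded by $\frac13$ on $[0,1]$.

At $t=-\eta/(1-\eta)\ge-2\eta$, the coordinate $y_\ell$ vanishes, so the polynomial equals $\Theta$. Lemma 2 now gives

$$\tfrac34\le\Theta\le\tfrac13\cosh\big(2T\sqrt{2\eta}\big)\le\tfrac13\cosh(1/\sqrt2)<\tfrac12,$$

which is a contradiction. ■

*Corollary 1:* Fix a power of two $q\ge8$. For infinitely many $n$, every smooth protocol needs at least $n^{\frac12\log_2q-1-o(1)}$ rounds on some $n$-node graph with in-degrees and out-degrees at most $q+1$.

*Proof:* Take $h=1$ and let $\ell\to\infty$. By (6), $n=2^{(1+o(1))\ell}$. ■

*Remark 2:* Theorem 1 also holds for plain agreement. Suppose we require (3) only for constant inputs, together with $|x_v[k]-x_i[k]|\le\frac12\|u\|_\infty$ for all inputs and all $v,i$. Flipping the top bit is a class-preserving automorphism that negates $\sigma$. The mirror image of $o$ therefore has response $-f$. So again $|f|\le\frac14$, and the proof is unchanged. □

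### B. Nonnegative Weights

Put $w_j=q(q+1)^{-j}$ for $j\le\ell$, and $w_{\ell+1}=(q+1)^{-\ell}$. These numbers sum to one.

*Theorem 2:* Every nonnegative linear protocol has $\tau(\mathcal G)\ge\frac13\big(\frac q{2h}\big)^\ell$ for some $\mathcal G\in\mathcal F(\ell,q,h)$. Conversely, after $D$ rounds of initialization, iteration (1) with a suitable fixed doubly stochastic matrix achieves $\tau(\mathcal G)\le n^{O(1)}(q+1)^\ell$ throughout the family.

*Proof:* Take all $p_j=h/q$, so that $\alpha_j\le2h/q$. Suppose that $T=\tau(\mathcal G)$ is finite. Since $\theta_\omega\ge0$, equation (7) and Lemma 6 give

$$\tfrac14\ge f\ge\Theta\big(1-2T(2h/q)^\ell\big).$$

With $\Theta\ge\frac34$, this proves the lower bound.

The matrix $\overline P$ acts on class-constant vectors in a way that does not depend on the graph. Its positive fixed vector $\pi$ is therefore class-constant and common to the family. Normalize its total on the hub to 1. Its total is then $(q+1)^{1-j}$ on $\mathcal B_j$ and on $\mathcal Z_j$, and $w_j$ on $\mathcal C_j$ and on each subsequent mixer layer. Thus $(q+1)^{-\ell}/n\le\pi_v\le1$.

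Each node holds its value until round $D$, by which time it knows its class. It then sets $\delta_v=\pi_v/(2\max_i\pi_i)$. The resulting matrix $P$ is doubly stochastic, as in [1]. Its self-weights are at least $\frac12$, and its edge weights are at least $\mu=1/(2n(q+1)^{\ell+1})$. For $x\perp\mathbf 1$,

$$\|x\|_2^2-\|Px\|_2^2=\frac12\sum_{v,i,i'}P(v,i)P(v,i')(x_i-x_{i'})^2\ge\frac\mu2\sum_v\sum_{i\in\mathcal N_v^-}(x_v-x_i)^2\ge\frac{\mu}{2n^2}\|x\|_2^2.$$

The last step is Cauchy–Schwarz along a path between a largest and a smallest entry of $x$. Hence $O(n^2\mu^{-1}\log n)$ rounds suffice. ■

### C. A Matching Algorithm with Signed Weights

We now show that the square root in Theorem 1 is attained on this family by (1), with $\delta_v[k]$ allowed to leave $[0,1]$. The algorithm depends on $\ell,q,h$ but not on $p$, and it assumes exact arithmetic. Throughout this subsection, $h\ge144$.

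*1) Algorithm Formulation:* The $(a,b)$ block of $\overline P$ is $(d_{ab}/d_b^+)M_{ab}$. Around cycle $j$, these scalars multiply to $w_j$, because the doubling and halving stages cancel. Define

$$\overline A=\sum_{j=1}^{\ell+1}w_jA_j,\qquad Q=I-\overline A.$$

A copy-constant vector $\chi$ that leaves the hub and is forwarded until it returns comes back as $\overline A\chi$. The matrix $\overline A$ is row stochastic by definition. It is column stochastic because $\overline P$ preserves sums.

Let $\varphi$ be the polynomial of Lemma 3 for

$$\gamma=2^{-2\ell-3}(q+1)^{-\ell},\qquad\kappa=4/\sqrt h,$$

and an $\epsilon$ chosen below. Factor it over the reals into linear and irreducible quadratic factors with constant term 1.

Let *Fire*$(c)$ denote one round with $\delta=c$ on the hub and $\delta=0$ elsewhere. Let *Flush* denote $D$ rounds with $\delta=0$ on the hub and $\delta=1$ elsewhere.

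**Algorithm 1**

1. Keep $\delta=0$ for $D$ rounds while the nodes learn their classes. Then do Fire$(1)$ and Flush.
2. For each factor $1-cz$, do Fire$(c)$ and Flush.
3. For each irreducible factor $1-c_1z+c_2z^2$, put $c=2-c_1+c_2$ and $c'=c_2/(2c)$, and do the following.
   - Fire$(c)$.
   - For $D$ rounds, use $\delta=0$ on $\mathcal B_1\cup\mathcal Z_1$ and $\delta=1$ elsewhere.
   - For one round, use $\delta=c'$ on $\mathcal Z_1$ and $\delta=0$ elsewhere.
   - Fire$(2)$ and Flush.
4. Use $\delta=\frac12$ everywhere for $D$ rounds, then $\delta_v=\psi_v/r_v$ for one round, and $\delta=0$ from then on.

In Step 3, $c>1$, because an irreducible factor is positive at $z=1$.

For Step 4, let $r^0$ equal $n/|\mathcal B_1|$ on the hub and zero elsewhere, and put $r=\big(\frac{I+\overline P}2\big)^Dr^0$. Let $\psi$ vanish on the hub and satisfy $\psi_v=r_v-1+(\overline P\psi)_v$ elsewhere. This determines $\psi$, since the classes outside the hub form no cycle. Both $r$ and $\psi$ are class-constant and independent of $p$.

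*2) Convergence Analysis:* We first locate the numerical range of $Q$.

*Lemma 7:* For every complex unit vector $\chi\perp\mathbf 1$ on $S$, the number $z=\chi^*Q\chi$ satisfies $\gamma\le\operatorname{Re}z\le2$ and $|\operatorname{Im}z|\le\kappa\operatorname{Re}z$.

*Proof:* Put $a_j=w_j\alpha_j$ and $\beta=h^{-1/2}\le\frac1{12}$. Since $w_{j+1}\le w_j/q$ and $h/q\le\alpha_j\le1$, we have $a_{j+1}\le\beta^2a_j$.

View $S$ as the integers $0,\dots,2^{\ell+1}-1$. Each *step* $e=(b,b+1)$ is the middle step of exactly one dyadic interval. Write $2^{j(e)}$ for the length of that interval, and put $d_e=\chi_{b+1}-\chi_b$.

By the description after (5), the only upward transitions of $\overline A$ are the steps, with weights $a_{j(e)}$. Every downward transition goes from the last to the first element of a dyadic interval.

Since $\overline A$ is doubly stochastic, the upward and downward weights across each step are equal. Its off-diagonal part is therefore a weighted sum of directed cycles, one for each dyadic interval. Each cycle climbs its interval and jumps back. The cycles of an interval of length $2^j$ and of all dyadic intervals containing it have total weight $a_j$.

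Double stochasticity also gives $\operatorname{Re}z\le2$ and

$$\operatorname{Re}z=\frac12\sum_{b,b'}\overline A(b,b')|\chi_b-\chi_{b'}|^2\ge\frac12\sum_ea_{j(e)}|d_e|^2.\tag{8}$$

As $\chi\perp\mathbf 1$, each $|\chi_b|$ is at most $\sum_e|d_e|$. So $1\le|S|^2\sum_e|d_e|^2$. With $a_j\ge(q+1)^{-\ell}$, this gives $\operatorname{Re}z\ge\gamma$.

A cycle of unit weight contributes $\operatorname{Im}\sum\overline{\chi_b}(\chi_b-\chi_{b'})$ to $\operatorname{Im}z$, where the sum runs over its transitions $b\to b'$. Adding a constant to $\chi$ does not change this contribution. Making the first entry on the cycle zero shows that its magnitude is at most $\sum_{e<e'}|d_e||d_{e'}|$, summed over the steps of the cycle.

Let $2^{j(e,e')}$ be the length of the smallest dyadic interval containing both $e$ and $e'$. Put $i=j(e,e')-j(e)$ and $i'=j(e,e')-j(e')$. Then

$$|\operatorname{Im}z|\le\sum_{e<e'}a_{j(e,e')}|d_e||d_{e'}|\le\sum_{e<e'}\beta^{i+i'}\,\frac{a_{j(e)}|d_e|^2+a_{j(e')}|d_{e'}|^2}{2}.$$

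For fixed $e,i,i'$, there are at most $2^{i'}$ choices of $e'$, and $i=i'=0$ forces $e'=e$. Hence, for each $e$,

$$\sum_{e'\ne e}\beta^{i+i'}\le\frac1{(1-\beta)(1-2\beta)}-1\le4\beta.$$

Together with (8), this gives $|\operatorname{Im}z|\le4\beta\operatorname{Re}z$. ■

*Theorem 3:* For $h\ge144$, Algorithm 1 has $\tau(\mathcal G)\le n^{O(1)}(q+1)^{\nu\ell}$ on every $\mathcal G\in\mathcal F(\ell,q,h)$, where $\nu=\frac12+O(h^{-1/2})$.

*Proof:* Step 1 empties the hub and then collects all values there. Everything that arrives has crossed the complete bipartite links from $\mathcal Z_1$. The result is thus a copy-constant hub vector with sum $n\overline u$ and 1-norm at most $n\|u\|_\infty$.

Let $\chi$ denote the current hub vector. A pass of Step 2 replaces it by $(1-c)\chi+c\overline A\chi=(I-cQ)\chi$.

In a pass of Step 3, just before Fire$(2)$, the class $\mathcal Z_1$ holds $(1-c')c\overline A\chi$, and the hub holds

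$$\chi_1=(1-c)\chi+cc'\overline A\chi=(1-c+cc')\chi-cc'Q\chi.$$

These two vectors add up to $(I-cQ)\chi$. The pass therefore ends with the hub vector

$$(I-cQ)\chi-2Q\chi_1=(I-c_1Q+c_2Q^2)\chi.$$

So Steps 2 and 3 apply $\varphi(Q)$. This matrix fixes $\mathbf 1$, and by Lemmas 3 and 7 it has norm at most $\epsilon$ on $\mathbf 1^\perp$. The state is now $\overline u\,r^0$, up to an error of 1-norm at most $\epsilon n^{O(1)}\|u\|_\infty$.

Step 4 takes $r^0$ to $r-(I-\overline P)\psi$. This vector equals 1 outside the hub, by the definition of $\psi$. It is class-constant and has sum $n$, so it equals 1 on the hub too.

Moreover, $r_v\ge(2n)^{-D}$ and $\|\psi\|_1\le D\|r-\mathbf 1\|_1\le2nD$. Step 4 thus amplifies the error by at most $n^{O(n)}$. Some $\epsilon$ with $\log(1/\epsilon)=O(n\log n)$ therefore ensures (3).

The number of rounds is $O(D\gamma^{-\nu}n\log n)$, with $\nu$ as in Lemma 3. By (6), $\gamma^{-1}\le n^2(q+1)^\ell$, and the bound follows. ■

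*Corollary 2:* Let $\ell\to\infty$ through even integers, and put $q=2^{\ell/2}$, $h=\ell$ and $\Gamma=q^\ell$. Then $\Gamma=n^{(1/8+o(1))\log_2n}$. The least worst-case averaging time over $\mathcal F(\ell,q,h)$ is:

1) $\Gamma^{1+o(1)}$ among nonnegative linear protocols;
2) $\Gamma^{1/2+o(1)}=n^{(1/16+o(1))\log_2n}$ among all linear protocols, and also among all smooth protocols.

Both are attained by iterations of the form (1).

*Proof:* By (6), $\log_2n=(2+o(1))\ell$, while $\log_2\Gamma=\ell^2/2$. The factors $n^{O(1)}$, $(4h)^\ell$ and $(1+1/q)^\ell$ are all $\Gamma^{o(1)}$. The claims now follow from Theorems 1–3. ■

### D. Comparison to Existing Work

The closest lower bound for a whole class of algorithms is that of Olshevsky and Tsitsiklis [10]. They prove that differentiable time-invariant updates with one variable per node need $\Omega(n^2)$ rounds on a line, and they ask how much extra memory can help. Their nodes may know the graph, so the two models are incomparable. For deterministic anonymous directed networks, Theorem 1 shows that memory and time variation cannot bring the time down to any polynomial.

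Exponential lower bounds on fixed directed graphs are known for particular weights, such as the equal-neighbor rule [15]. They do not exclude better weights. Sarlette [16] limits the benefit of memory for a constant symmetric matrix known only through bounds on its spectrum. The protocols considered here can treat each class of senders differently in every round, so they need not compute a polynomial in any single matrix. To our knowledge, no superpolynomial bound covering all signed weights on fixed graphs with known out-degrees has appeared before.

The impossibility results of [9] concern nodes that lack exact out-degrees. With out-degrees, the average is computable in $2n-2$ rounds [6]. That algorithm tests input histories for equality, so it is not a smooth protocol. Theorem 1 thus gives a superpolynomial separation between smooth and unrestricted anonymous algorithms. The finite-time method of [5] is outside the theorem because its coefficients depend on the particular graph.

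Passing from a grid to an interval by Markov's inequality is standard in the polynomial method [17], [18]. The new ingredients are the counter, which makes every linearized response to $\sigma$ at $o$ a polynomial in the products $y_j$, and its realization with degrees that hide the parameters.

## V. Concluding Remarks

We examined how far dropping nonnegativity can accelerate the distributed iterations of [1]. For deterministic anonymous nodes on fixed directed graphs, the worst-case averaging time of linear and differentiable protocols remains $n^{\Omega(\log n)}$, whatever their weights and memory. On the family that proves this, a doubly stochastic matrix with the parametrization of [1] is optimal among nonnegative protocols, up to lower-order terms in the exponent. Signed weights reduce the time on that family to its square root and no further.

We have not determined the optimal time for signed weights over all $n$-node graphs. In particular, we do not know whether $n^{O(\log n)}$ rounds always suffice. For bounded degrees, Corollary 1 leaves room for a polynomial time whose exponent grows with the degree bound.
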